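\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcO}{\mathcal O}
\newcommand{\mcE}{\mathcal E}
\newcommand{\risk}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\idea}[2]{\begin{center}\fbox{\parbox{0.9\linewidth}{\centering\textbf{Idea #1.} #2}}\end{center}}

\title{A Short Proof of the Minimax Rate for Learning Linear Operators}
\author{Claude}
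\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Sanz-Alonso determined, up to logarithmic factors, the minimax rate for learning a bounded linear operator between Sobolev spaces under operator-norm loss. We give a short, elementary proof of their theorem. Our estimator multiplies the empirical Fourier cross-covariances by an explicit taper. Its bias is an average of unitary rotations of the unknown operator, and its stochastic error is bounded by adding scalar variances. The proof needs no matrix inversion, concentration inequality or random matrix theory. An additional fourth-moment calculation gives the exact order of the minimax risk for all admissible parameters.
\end{abstract}

\section{Introduction}

In operator learning, a map between function spaces is to be recovered from examples of its action. The basic statistical model consists of $N$ pairs $(u_n,f_n)$ with
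\begin{equation}\label{eq:model}
f_n=\mcA u_n+w_n,\qquad 1\le n\le N.
\end{equation}
Chen and Sanz-Alonso \cite{CS} treated linear operators $\mcA$ in a ball of $\mathcal L(H^s,H^{-s'})$ on the $d$-dimensional torus, with Gaussian inputs and noise of covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$. Their main theorem says that the minimax risk in the weaker norm $H^t\to H^{-t'}$ is $N^{-\gamma}$, up to powers of $\log N$, where
\begin{equation}\label{eq:gamma}
\gamma:=\min\Big\{\frac12,\ \frac{t-s}{2(r_1-s)+d},\ \frac{t'-s'}{(2(-r_2-s')+d)_+}\Big\}.
\end{equation}

Most of the work in \cite{CS} goes into the upper bound, which comes from least-squares regressions on nested sets of wavelets. The analysis uses concentration of sample covariance matrices, a dimension-free cross-covariance inequality for the omitted-variable bias, Chevet's inequality for the noise, and block Schur tests. A truncation of the estimator then turns a high-probability bound into a bound in expectation.

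We prove the same theorem without these steps. The main observation is that, although the loss is an operator norm, bounding the stochastic error by its Hilbert--Schmidt norm costs only a logarithm. It is therefore enough to know the mean and variance of each estimated matrix entry, and in the Fourier basis each entry can be estimated by a sample mean. The operator norm is needed only for the bias, which a suitable taper reduces to a one-line identity. The lower bound comes down to guessing the sign of a Gaussian mean.

Section~\ref{sec:results} states the results and Section~\ref{sec:ideas} sets out the three ideas. Section~\ref{sec:rate} completes the proof of the theorem of \cite{CS}. The remaining material is not needed for that proof: Section~\ref{sec:exact} closes the logarithmic gap, and Appendix~\ref{app:general} treats unknown, non-diagonal covariances.

\subsection{Related work}

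The closest work is \cite{CS}, which contains the only earlier proof of the full theorem known to us. We keep two of its ideas: the choice of which entries to estimate, and the use of hypotheses supported on one row or one column for the lower bound. Earlier, Jin, Lu, Blanchet and Ying \cite{JLBY} used hyperbolic regions in spectral coordinates, with a coordinatewise accounting of bias and variance, when both the class and the loss are of Hilbert--Schmidt type. Our variance calculation is in that spirit. Spectral coordinates are also used in \cite{dHKNS} for diagonal operators. For the present model, Chen, Li and Sanz-Alonso \cite{CLS} work in the Laplacian eigenbasis and prove adaptive posterior contraction at rate $N^{-\gamma}$, up to logarithms, by analyzing a Gaussian regression in each frequency band. They refer to \cite{CS} for the minimax theorem.

The individual devices below are classical. Estimating coefficients by sample means is the projection method \cite{Tsybakov}, and our taper has the form of Pinsker's weights \cite{Pinsker}. Tapering under operator-norm loss is familiar from covariance estimation \cite{CZZ}. Bounding an entrywise multiplier through the Fourier representation of a positive definite function is a standard method for operator inequalities \cite{BP,Kosaki}. The lower bound is a direct form of Assouad's argument \cite{Assouad,Tsybakov}.

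\subsection{Notation}

Let $(\varphi_k)_{k\ge1}$ be the real trigonometric orthonormal basis of $L^2(\mathbb T^d)$, where $\mathbb T^d=(\R/\mathbb Z)^d$, ordered so that
\[
(I-\Delta)\varphi_k=\omega_k^2\varphi_k,\qquad 1=\omega_1\le\omega_2\le\cdots.
\]
We write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, extended to distributions, and put $\|v\|_{H^\alpha}^2=\sum_k\omega_k^{2\alpha}\langle v,\varphi_k\rangle^2$. Counting lattice points gives $\omega_k\asymp k^{1/d}$. Hence, for fixed $p$ and all $x\ge1$,
\begin{equation}\label{eq:count}
\sum_{k:\,\omega_k\le x}\omega_k^{p-d}\asymp
\begin{cases}
x^p,&p>0,\\
1+\log x,&p=0,\\
1,&p<0.
\end{cases}
\end{equation}
The Euclidean norm is $\|\cdot\|_2$. For matrices, $\|\cdot\|$ is the operator norm on $\ell^2$ and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. The standard normal distribution function is $\Phi$. We set $x_+=\max\{x,0\}$ and read $x/0$ as $+\infty$ for $x>0$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,s,s',t,t',r_1,r_2,R$. Throughout, $N\ge2$.

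\section{Main results}\label{sec:results}

Fix $R>0$, and let $\mcO(s,s',R)$ be the set of linear operators with $\|\mcA\|_{H^s\to H^{-s'}}\le R$. In \eqref{eq:model}, the $u_n$ and $w_n$ are mutually independent centered Gaussian fields, possibly distribution-valued, with covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$ respectively. The minimax risk is
\[
\risk_N:=\inf_{\widehat\mcA}\ \sup_{\mcA\in\mcO(s,s',R)}\E\,\|\widehat\mcA-\mcA\|_{H^t\to H^{-t'}},
\]
where $\widehat\mcA$ ranges over measurable functions of the data.

\begin{theorem}[Minimax risk]\label{thm:main}
Let $s,s',t,t',r_1,r_2\in\R$ satisfy $r_1-d/2>s$, $t>s$ and $t'>s'$. With $\gamma$ as in \eqref{eq:gamma},
\[
N^{-\gamma}\ \lesssim\ \risk_N\ \lesssim\ N^{-\gamma}\log N.
\]
\end{theorem}

\begin{proof}
The two inequalities are Propositions~\ref{prop:lower} and~\ref{prop:upper}.
\end{proof}

This is \cite[Theorem~2.1]{CS}, under the same hypotheses.

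\begin{remark}[Logarithmic factors]
The upper bound obtained in \cite{CS} is $N^{-\gamma}(\log N)^{3/2}$. Theorem~\ref{thm:exact} shows that the true order is $N^{-\gamma}$, except in a critical case where it is $\sqrt{(\log N)/N}$.
\end{remark}

\begin{remark}[Scope]
Our estimator uses the input covariance specified in the theorem. It is noted in \cite[Remark~2.4]{CS} that the rate persists for covariances that are only comparable to the specified ones. Appendix~\ref{app:general} recovers this extension, with an estimator that does not need to know them. The results of \cite{CS} on the computational cost of least squares concern a separate question, which we do not revisit.
\end{remark}

\section{Main ideas}\label{sec:ideas}

As in \cite{CS}, abbreviate
\[
a:=t-s>0,\qquad b:=t'-s'>0,\qquad c:=r_1-s>d/2,\qquad e:=-r_2-s'.
\]
We write $\eps:=N^{-\gamma}$ for the target accuracy.

\subsection{Fourier representation}

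Represent an operator $\mcA$ by the matrix
\[
B_{lk}:=\omega_l^{-s'}\omega_k^{-s}\langle\mcA\varphi_k,\varphi_l\rangle,\qquad l,k\ge1,
\]
and represent an estimator $\widehat\mcA$ by $\widehat B$ in the same way. Since $(\omega_k^{-\alpha}\varphi_k)_k$ is an orthonormal basis of $H^\alpha$, the class $\mcO(s,s',R)$ is exactly the ball $\|B\|\le R$, and the loss is
\begin{equation}\label{eq:loss}
\|\widehat\mcA-\mcA\|_{H^t\to H^{-t'}}=\|\widehat B-B\|_\rho,
\qquad\text{where}\quad
\|X\|_\rho:=\big\|(X_{lk}/\rho_{lk})_{l,k}\big\|,\quad \rho_{lk}:=\omega_l^b\omega_k^a.
\end{equation}
Collect the $N$ observations of each Fourier coefficient into vectors in $\R^N$:
\[
g_k:=\omega_k^{r_1}\big(\langle u_n,\varphi_k\rangle\big)_n,\qquad
\xi_l:=\omega_l^{r_2}\big(\langle w_n,\varphi_l\rangle\big)_n,\qquad
y_l:=\omega_l^{-s'}\big(\langle f_n,\varphi_l\rangle\big)_n.
\]
The $g_k$ and $\xi_l$ are independent standard Gaussian vectors, the data are equivalent to the families $(g_k)$ and $(y_l)$, and \eqref{eq:model} reads
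\begin{equation}\label{eq:sequence}
y_l=\sum_kB_{lk}\,\omega_k^{-c}g_k+\omega_l^e\,\xi_l.
\end{equation}
The series converges almost surely and in mean square, because $\E\|u_n\|_{H^s}^2=\sum_k\omega_k^{-2c}<\infty$. Correlating \eqref{eq:sequence} with $g_k$ isolates a single entry:
\begin{equation}\label{eq:Z}
Z_{lk}:=\frac{\omega_k^c}{N}\,y_l^\top g_k\qquad\text{satisfies}\qquad\E Z_{lk}=B_{lk}.
\end{equation}

\idea{I}{In the Fourier basis, a sample mean estimates each entry without bias.}

\subsection{Adding entrywise variances}

We will estimate only the entries in the finite set
\[
\mcE_N:=\{(l,k):\rho_{lk}\le1/\eps\},
\]
the Fourier counterpart of the estimation region of \cite{CS}. Put $q:=1/\gamma-2$. By \eqref{eq:gamma}, $1/\gamma$ is the largest of $2$, $(2c+d)/a$ and $(2e+d)/b$. Therefore
\begin{equation}\label{eq:q}
q\ge0,\qquad 2(c-a)\le aq-d,\qquad 2(e-b)\le bq-d,\qquad N^{-1}\eps^{-q}=\eps^2.
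\end{equation}
The noise term in $Z_{lk}$ has standard deviation
\begin{equation}\label{eq:sigma}
\sigma_{lk}:=N^{-1/2}\omega_l^e\omega_k^c.
\end{equation}
On $\mcE_N$, the relations \eqref{eq:q} give $\sigma_{lk}^2/\rho_{lk}^2\le\eps^2\omega_l^{-d}\omega_k^{-d}\asymp\eps^2/(lk)$. The total is thus at most of order $\eps^2$ times a product of two harmonic sums.

\idea{II}{The Hilbert--Schmidt norm of the stochastic error already has the minimax order, up to a logarithm.}

\subsection{Choice of taper}

The bias cannot be treated in the same way. For $B=RI$ and $a+b\le d/2$, the discarded weighted entries $B_{lk}/\rho_{lk}$ are not even square summable. We therefore replace the sharp cutoff at the edge of $\mcE_N$ by the weights
\[
h_{lk}:=(1-\eps^2\rho_{lk}^2)_+.
\]
They are chosen so that the characteristic function of the Cauchy distribution appears:
\begin{equation}\label{eq:cauchy}
\frac{1-h_{lk}}{\rho_{lk}}
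=\eps\min\Big\{\eps\rho_{lk},\frac1{\eps\rho_{lk}}\Big\}
=\eps\exp\big(-|\log(\eps\rho_{lk})|\big)
=\eps\int_\R\eps^{ix}\,\omega_l^{ibx}\,\omega_k^{iax}\,\frac{dx}{\pi(1+x^2)}.
\end{equation}
For each $x$, the integrand multiplies rows and columns by complex numbers of modulus one.

\idea{III}{After tapering, the weighted bias is $\eps$ times an average of matrices with the same norm as $B$.}

\section{Minimax rate}\label{sec:rate}

\subsection{Minimax upper bound}

\begin{definition}[Estimator]\label{def:estimator}
Set $\widehat B_{lk}:=h_{lk}Z_{lk}$. The corresponding finite-rank operator is
\[
\widehat\mcA v:=\sum_{(l,k)\in\mcE_N}h_{lk}\,\omega_k^{2r_1}
\Big(\frac1N\sum_{n=1}^N\langle f_n,\varphi_l\rangle\langle u_n,\varphi_k\rangle\Big)\langle v,\varphi_k\rangle\,\varphi_l.
\]
\end{definition}

\begin{proposition}[Minimax upper bound]\label{prop:upper}
Uniformly over $\mcA\in\mcO(s,s',R)$,
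\[
\E\,\|\widehat\mcA-\mcA\|_{H^t\to H^{-t'}}\lesssim N^{-\gamma}\log N.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:loss}, the risk is at most $\|B-\E\widehat B\|_\rho+\E\|\widehat B-\E\widehat B\|_\rho$. The next two lemmas bound these terms.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
If $\|B\|\le R$, then $\|B-\E\widehat B\|_\rho\le R\eps$.
\end{lemma}

\begin{proof}
The entries of $B-\E\widehat B$ are $(1-h_{lk})B_{lk}$. For finitely supported unit vectors $v,z\in\ell^2$, the identity \eqref{eq:cauchy} gives
\[
\Big|\sum_{l,k}v_l\,\frac{(1-h_{lk})B_{lk}}{\rho_{lk}}\,z_k\Big|
\le\eps\int_\R\Big|\sum_{l,k}(\omega_l^{ibx}v_l)\,B_{lk}\,(\omega_k^{iax}z_k)\Big|\,\frac{dx}{\pi(1+x^2)}
\le\eps\|B\|,
\]
since a real matrix has the same norm on real and on complex $\ell^2$.
\end{proof}

\begin{lemma}[Variance]\label{lem:variance}
If $\|B\|\le R$, then $\E\|\widehat B-\E\widehat B\|_\rho^2\lesssim\eps^2(\log N)^2$.
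\end{lemma}

\begin{proof}
By \eqref{eq:sequence}, each coordinate of $y_l$ is centered Gaussian with variance $\omega_l^{2e}+\tau_l$, where $\tau_l:=\sum_kB_{lk}^2\omega_k^{-2c}$. The columns of $B$ have Euclidean norm at most $R$, and $2c>d$, so
\begin{equation}\label{eq:tau}
\sum_l\tau_l\le R^2\sum_k\omega_k^{-2c}\lesssim1.
\end{equation}
Centered Gaussian variables satisfy $\E[X^2Y^2]\le(\E X^4\,\E Y^4)^{1/2}=3\,\E X^2\,\E Y^2$. As $Z_{lk}$ is a mean of $N$ independent products of such variables,
\begin{equation}\label{eq:varZ}
\Var Z_{lk}\le\frac3N\,\omega_k^{2c}(\omega_l^{2e}+\tau_l).
\end{equation}
Now bound the operator norm by the Hilbert--Schmidt norm, and use $0\le h_{lk}\le\mathbf 1_{\mcE_N}(l,k)$ and \eqref{eq:q}:
\begin{align*}
\E\|\widehat B-\E\widehat B\|_\rho^2
\le\sum_{(l,k)\in\mcE_N}\frac{\Var Z_{lk}}{\rho_{lk}^2}
&\le\frac3N\sum_{(l,k)\in\mcE_N}\omega_k^{2(c-a)}\big(\omega_l^{2(e-b)}+\tau_l\big)\\
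&\le\frac3N\sum_{(l,k)\in\mcE_N}\rho_{lk}^q\,\omega_k^{-d}\big(\omega_l^{-d}+\tau_l\big)\\
&\le3\eps^2\Big(\sum_{\omega_k^a\le1/\eps}\omega_k^{-d}\Big)\Big(\sum_{\omega_l^b\le1/\eps}\big(\omega_l^{-d}+\tau_l\big)\Big).
\end{align*}
By \eqref{eq:count} and \eqref{eq:tau}, each of the last two sums is $\lesssim\log N$.
\end{proof}

\subsection{Minimax lower bound}

\begin{proposition}[Minimax lower bound]\label{prop:lower}
$\risk_N\gtrsim N^{-\gamma}$.
\end{proposition}

We place entries with random signs along one row or column, each no larger than its noise level \eqref{eq:sigma}.

\begin{lemma}[One row or column]\label{lem:line}
Let $S$ be a finite nonempty set of pairs $(l,k)$ lying in one row or in one column. Then
\[
\risk_N\ge\Phi(-1)\,\eta\,\Big(\sum_S\frac{\sigma_{lk}^2}{\rho_{lk}^2}\Big)^{1/2},
\qquad\text{where}\quad
\eta:=\min\Big\{1,\ R\Big(\sum_S\sigma_{lk}^2\Big)^{-1/2}\Big\}.
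\]
\end{lemma}

\begin{proof}
Draw independent uniform signs $\theta_{lk}$, and set $B_{lk}=\eta\sigma_{lk}\theta_{lk}$ on $S$ and $B_{lk}=0$ elsewhere. Then $\|B\|\le\|B\|_{\HS}\le R$, so it suffices to bound from below the risk of an arbitrary estimator $\widehat B$, averaged over the signs.

Fix $(l,k)\in S$. Condition on the inputs, on the other signs, and on the $\xi_j$ with $j\ne l$. This fixes all the data except $y_l$. By \eqref{eq:sequence}, observing $y_l$ amounts to observing
\[
\theta_{lk}\,\mu+\xi_l,\qquad \mu:=\eta\,g_k/\sqrt N.
\]
The best test between the equally likely laws $\mathcal N(\pm\mu,I_N)$ errs with probability $\Phi(-\|\mu\|_2)$. The function $x\mapsto\Phi(-x)$ is convex and decreasing on $[0,\infty)$, and $\E\|\mu\|_2\le1$. By Jensen's inequality, the sign of $\widehat B_{lk}$ therefore differs from $\theta_{lk}$ with unconditional probability at least $\Phi(-1)$. Hence
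\[
\E|\widehat B_{lk}-B_{lk}|\ge\Phi(-1)\,\eta\,\sigma_{lk}.
\]
The norm of a matrix is at least the Euclidean norm of any row or column. A second use of Jensen's inequality gives
\[
\E\|\widehat B-B\|_\rho
\ge\E\Big(\sum_S\frac{|\widehat B_{lk}-B_{lk}|^2}{\rho_{lk}^2}\Big)^{1/2}
\ge\Big(\sum_S\frac{(\E|\widehat B_{lk}-B_{lk}|)^2}{\rho_{lk}^2}\Big)^{1/2},
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Taking $S=\{(1,1)\}$ gives $\risk_N\gtrsim N^{-1/2}$. Next take
\begin{equation}\label{eq:lines}
S_{\rm in}:=\{(1,k):\omega_k\le N^{1/(2c+d)}\}
\quad\text{and, if $2e+d>0$,}\quad
S_{\rm out}:=\{(l,1):\omega_l\le N^{1/(2e+d)}\}.
\end{equation}
For either set, \eqref{eq:count} gives $\sum_S\sigma_{lk}^2\asymp1$. Thus $\eta\asymp1$ and $\risk_N\gtrsim1/\max_S\rho_{lk}$. This yields $\risk_N\gtrsim N^{-a/(2c+d)}$ and, if $2e+d>0$, also $\risk_N\gtrsim N^{-b/(2e+d)}$. The largest of these bounds is $N^{-\gamma}$.
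\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Exact order of the risk}\label{sec:exact}

The same estimator and the same hypotheses determine the risk up to constants. Put
\[
\gamma_0:=\min\Big\{\frac a{2c+d},\ \frac b{(2e+d)_+}\Big\},\qquad
L_N:=\begin{cases}\log N,&\gamma_0=1/2,\\ 1,&\gamma_0\ne1/2.\end{cases}
\]

\begin{theorem}[Exact order]\label{thm:exact}
Under the hypotheses of Theorem~\ref{thm:main}, $\risk_N\asymp N^{-\gamma}\sqrt{L_N}$. The estimator of Definition~\ref{def:estimator} attains this order.
\end{theorem}

The upper bound uses the classical trace method with a fourth moment. It controls the norm through row and column sums of variances, in the spirit of Lata{\l}a's bound for independent entries \cite{Latala}.

\begin{proof}
\emph{Step 1: lower bound.} Only the case $\gamma_0=1/2$ remains. Then $2(c-a)=-d$ or $2(e-b)=-d$. For the corresponding set in \eqref{eq:lines}, we have $\sum_S\sigma_{lk}^2/\rho_{lk}^2\asymp(\log N)/N$ by \eqref{eq:count}. Apply Lemma~\ref{lem:line}.

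\smallskip
\emph{Step 2: partial sums.} For $1\le x\le1/\eps$,
\begin{equation}\label{eq:partial}
\sum_{\omega_k^a\le x}\omega_k^{2(c-a)}+\sum_{\omega_l^b\le x}\omega_l^{2(e-b)}\lesssim x^qL_N.
\end{equation}
This follows from \eqref{eq:q} and \eqref{eq:count} when $\gamma_0<1/2$, where $q>0$, and when $\gamma_0=1/2$, where $q=0$. When $\gamma_0>1/2$, both exponents are less than $-d$ and the sums are bounded.

\smallskip
\emph{Step 3: signal and noise.} The two terms of \eqref{eq:sequence} split the weighted stochastic error as
\[
\frac{\widehat B_{lk}-\E\widehat B_{lk}}{\rho_{lk}}=V_{lk}+W_{lk},\qquad
W_{lk}:=M_{lk}\zeta_{lk},\quad
M_{lk}:=\frac{h_{lk}\sigma_{lk}}{\rho_{lk}},\quad
\zeta_{lk}:=\frac{\xi_l^\top g_k}{\sqrt N}.
\]
Here $V$ is the error that would arise without noise. Using \eqref{eq:varZ} without the term $\omega_l^{2e}$, and then \eqref{eq:tau} and \eqref{eq:partial},
\[
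\E\|V\|_{\HS}^2\le\frac3N\sum_l\tau_l\sum_{\omega_k^a\le1/\eps}\omega_k^{2(c-a)}\lesssim\eps^2L_N.
\]
Row $l$ of $M$ vanishes unless $\omega_l^b\le1/\eps$. In that case \eqref{eq:partial} with $x=1/(\eps\omega_l^b)$, together with \eqref{eq:q}, gives
\[
\sum_kM_{lk}^2\lesssim N^{-1}\omega_l^{bq-d}(\eps\omega_l^b)^{-q}L_N=\eps^2L_N\,\omega_l^{-d}.
\]
By symmetry, $\sum_lM_{lk}^2\lesssim\eps^2L_N\,\omega_k^{-d}$. Summing over the nonzero rows gives $\|M\|_{\HS}^2\lesssim\eps^2L_N\log N$.

\smallskip
\emph{Step 4: fourth moment.} We have
\[
\E\|W\|^4\le\E\Tr\big[(WW^\top)^2\big]
=\sum_{l,l',k,k'}M_{lk}M_{lk'}M_{l'k}M_{l'k'}\ \E[\zeta_{lk}\zeta_{lk'}\zeta_{l'k}\zeta_{l'k'}].
\]
If $l\ne l'$ and $k\ne k'$, conditioning on the inputs shows that the last expectation equals $N^{-2}\E(g_k^\top g_{k'})^2=1/N$. Otherwise H\"older's inequality bounds it by $\E\zeta_{11}^4=3(N+2)/N\le6$. Since $M$ has nonnegative entries and $\Tr[(MM^\top)^2]\le\|M\|_{\HS}^4$,
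\[
\E\|W\|^4\le6\sum_l\Big(\sum_kM_{lk}^2\Big)^2+6\sum_k\Big(\sum_lM_{lk}^2\Big)^2+\frac{\|M\|_{\HS}^4}N
\lesssim\eps^4L_N^2\Big(\sum_k\omega_k^{-2d}+\frac{(\log N)^2}N\Big).
\]
The last factor is bounded. With Lemma~\ref{lem:bias}, the risk is at most $R\eps+\E\|V\|+\E\|W\|\lesssim\eps\sqrt{L_N}$.
\end{proof}

\appendix

\section{Unknown covariances}\label{app:general}

Keep the inputs and noise independent, centered and Gaussian. Suppose now that the sequences $(\omega_k^{r_1}\langle u_n,\varphi_k\rangle)_k$ and $(\omega_l^{r_2}\langle w_n,\varphi_l\rangle)_l$ have covariance matrices $\Sigma$ and $\Sigma'$, each lying between $\kappa^{-1}I$ and $\kappa I$ for some $\kappa\ge1$. This is the Fourier form of the preconditioning assumption in \cite[Remark~2.4]{CS}.

\begin{proposition}
Theorem~\ref{thm:main} remains true in this setting, with constants that also depend on $\kappa$. The upper bound is attained by an estimator that does not depend on $\Sigma$ or $\Sigma'$.
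\end{proposition}

\begin{proof}
\emph{Upper bound.} We keep the taper and replace \eqref{eq:Z} by a single least-squares fit. Let $m=\lfloor N/2\rfloor$. Every $(l,k)\in\mcE_N$ has $k\lesssim\eps^{-d/a}\le N^{d/(2c+d)}\le\sqrt N$, so $k\le m$ for large $N$. For bounded $N$ the zero estimator suffices. Set
\[
G:=(g_1,\dots,g_m)\in\R^{N\times m},\qquad
Z_{lk}:=\omega_k^c\big[(G^\top G)^{-1}G^\top y_l\big]_k.
\]
Let $\Sigma_m$ be the leading $m\times m$ block of $\Sigma$, and put $T:=\Sigma_{>m,\le m}\Sigma_m^{-1}$, so that $\|T\|\le\kappa^2$. Gaussian conditioning in \eqref{eq:sequence} gives
\[
y_l=\sum_{k\le m}\big(B_{lk}\omega_k^{-c}+Q_{lk}\big)g_k+\nu_l,\qquad
Q_{lk}:=\sum_{j>m}B_{lj}\omega_j^{-c}T_{jk}.
\]
Here $\nu_l$ is independent of $G$, and its coordinates are i.i.d.\ and centered, with variance at most $\kappa(\omega_l^{2e}+\tau_l)$. Also $\|Q\|\le R\kappa^2\omega_m^{-c}\lesssim N^{-1/2}$, because $c>d/2$.

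The inverse Wishart formula \cite{Anderson} states that $\E(G^\top G)^{-1}=\Sigma_m^{-1}/(N-m-1)$ when $G$ has $N>m+1$ independent $\mathcal N(0,\Sigma_m)$ rows. Hence $\E Z_{lk}=B_{lk}+\omega_k^cQ_{lk}$, and \eqref{eq:varZ} holds with a different constant. The proofs of Lemmas~\ref{lem:bias} and~\ref{lem:variance} apply as before, leaving only the additional weighted bias $(h_{lk}\omega_k^cQ_{lk}/\rho_{lk})_{l,k}$. By \eqref{eq:q} and \eqref{eq:count}, its squared Hilbert--Schmidt norm is at most
\[
\|Q\|^2\sum_{\omega_k^a\le1/\eps}\omega_k^{2(c-a)}\lesssim N^{-1}\eps^{-q}\log N=\eps^2\log N.
\]

\emph{Lower bound.} Since $\Sigma'\succeq\kappa^{-1}I$, we may realize the noise as $\xi_l=\kappa^{-1/2}\xi_l^0+\xi_l^1$, where the $\xi_l^0$ are independent standard Gaussian vectors and the family $(\xi_l^1)$ is independent of them. In the proof of Lemma~\ref{lem:line}, condition on $(\xi_l^1)$ as well. The shift becomes $\mu=\kappa^{1/2}\eta g_k/\sqrt N$, with $\E\|\mu\|_2\le\kappa$. The lemma therefore holds with $\Phi(-\kappa)$ in place of $\Phi(-1)$, and Proposition~\ref{prop:lower} follows as before.
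\end{proof}

\end{document}
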